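# The order of the knapsacks in the successive algorithm for the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive algorithm for the multiple knapsack problem fills $m$ knapsacks one at a time, each with a most profitable set of the remaining items. Every order of the knapsacks guarantees half of the optimal profit, and for the customary order of nondecreasing capacity this is all that remains as $m$ grows. We study how much can be gained from another fixed order, that is, an order that depends only on the ranks of the capacities. The best worst-case ratio of a fixed order is exactly $2/3$ for three knapsacks and exactly $9/14$ for four. For nine or more knapsacks no fixed order guarantees more than $3/5$, while a bit-reversal order guarantees $5/9$ for every $m$. If no single knapsack can hold more than a fraction $\delta$ of the optimal profit, the same order guarantees $1-1/e-\sqrt\delta$, and the constant $1-1/e$ is tight for this order.

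**Keywords** Multiple knapsack problem · Successive algorithm · Bit-reversal order · Worst-case analysis

## 1 Introduction

An instance of the multiple knapsack problem (MKP) consists of $m$ knapsacks with capacities $c_i>0$ and a set of items with weights $w_j>0$ and profits $p_j>0$. We seek disjoint sets of items, one for each knapsack and within its capacity, of maximum total profit. The case $m=1$ is the 0-1 knapsack problem (KP). An *error bound* of an algorithm is a fraction of the optimal profit that it obtains on every instance. The largest error bound is its *worst-case ratio*.

MKP has a PTAS (Chekuri and Khanna 2005), but a much simpler method is to solve KP for one knapsack after another. This successive algorithm supplies feasible solutions in the exact methods of Martello and Toth (1981) and Pisinger (1999). It is an instance of the locally greedy heuristic of Fisher et al. (1978). Chekuri and Khanna (2005) show that it has error bound $1/2$ in any order of the knapsacks, and $1-1/e$ when the capacities are identical. They also observe that $1/2$ is tight when the larger of two knapsacks is filled first.

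Wang and Xing (2009) analyze the order of nondecreasing capacity. Taken over all capacities, its worst-case ratio is $2/3$ for two knapsacks and $3/5$ for three. They leave four or more knapsacks open. To our knowledge, no constant error bound above $1/2$ has been proved for any order when both $m$ and the capacities are arbitrary.

This paper asks how far these bounds can be improved by changing only the order. The nondecreasing order is not the best one for three knapsacks, and its ratio tends to $1/2$ as $m$ grows. We give an order whose ratio is at least $5/9$ for every $m$. We also construct instances showing that, for $m\ge9$, no order determined by the ranks of the capacities exceeds $3/5$.

Related questions have been studied in other models. Caragiannis and Rathi (2022) consider the choice of an order for greedy agents in general. Epstein and Favrholdt (2003) maximize the number of items packed into bins of different sizes when the items arrive on-line, and find the ratio $m/(2m-1)$ for a class of algorithms that includes Best-Fit.

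Section 2 fixes the notation and lists the results, and Sect. 3 proves them. Section 4 treats approximate KP algorithms and knapsacks with cardinality bounds.

## 2 Preliminaries

### 2.1 Notations

We number the knapsacks from the largest, so that
$$c_1\ge c_2\ge\cdots\ge c_m .$$
This reverses the numbering of Wang and Xing. A *fixed order* is a permutation $\pi$ of $1,\dots,m$ chosen independently of the instance. The nondecreasing order is $(m,\dots,2,1)$.

**Successive algorithm $H^\pi$:**

Step 1. Number the knapsacks as above.

Step 2. Visit the knapsacks in the order $\pi$. At knapsack $i$, pack a most profitable set $S_i$ of unpacked items of total weight at most $c_i$.

Ties are broken arbitrarily. Let $\rho(\pi)$ be the worst-case ratio of $H^\pi$ over all capacities and items, and let $\rho_m^*=\max_\pi\rho(\pi)$.

We write $w(S)$ and $p(S)$ for the weight and profit of a set $S$, and put $z_i=p(S_i)$ and $z=\sum_i z_i$. Fix an optimal solution $O_1,\dots,O_m$, of profit $z^*>0$, and put $O_i=\emptyset$ for $i>m$. An item is *available* to knapsack $i$ if it is unpacked when the algorithm reaches $i$.

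For an integer $n=\sum_{r\ge0}a_r2^r$ with $a_r\in\{0,1\}$, let $\varphi(n)=\sum_r a_r2^{-r-1}$. This is the sequence of van der Corput (1935). The *bit-reversal order* $\beta_m$ lists the knapsacks $i$ by decreasing $\varphi(i-1)$. For example,
$$\beta_3=(2,3,1),\qquad \beta_4=(4,2,3,1),\qquad \beta_8=(8,4,6,2,7,3,5,1).$$

### 2.2 Summary of results

Table 1 gives our bounds on $\rho_m^*$. The first two entries for the nondecreasing order are those of Wang and Xing, and the others follow from Lemma 3 below.

**Table 1** Worst-case ratios of fixed orders

| $m$ | Nondecreasing order | Best fixed order |
|---|---|---|
| $2$ | $2/3$ | $2/3$ |
| $3$ | $3/5$ | $2/3$ |
| $4$ | at most $4/7$ | $9/14$ |
| $5,\dots,8$ | at most $m/(2m-1)$ | between $(m+1)/(2m)$ and $5/8$ |
| $\ge9$ | at most $m/(2m-1)$ | between $5/9$ and $3/5$ |

The order $\beta_m$ is a best fixed order for $m\le4$ and has error bound $5/9$ for all $m$. Its guarantee approaches $1-1/e$ when one knapsack can hold only a small share of $z^*$. The upper bounds $9/14$, $5/8$ and $3/5$ concern fixed orders. The upper bound $2/3$ holds for all $m\ge2$ even if the order is chosen after seeing the instance.

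## 3 Successive algorithm $H^\pi$

The definition of $S_i$ gives the following lemma, which we often use without mention.

**Lemma 1** *If all items of $S$ are available to knapsack $i$ and $w(S)\le c_i$, then $p(S)\le z_i$.*

The orders for which we prove error bounds all end with knapsack 1. For such an order with $m\ge2$, let $T_i$ be the set of items of $O_i$ that are available to knapsack 1, and let $P_i=O_i\setminus T_i$. The sets $T_j$ are available to every knapsack, and the sets $P_j$ are packed into knapsacks other than 1. Hence
$$p(T_j)\le z_i\quad\text{for } i\le j, \tag{1}$$
$$z^*\le z-z_1+\sum_j p(T_j). \tag{2}$$
For a set $X$, let $X'$ be the set of its items that are available to knapsack 2. Thus $O_j'=P_j'\cup T_j$. If $Y$ is the sum of $z_i$ over the knapsacks that precede knapsack 2, then
$$z^*\le Y+\sum_j p(O_j'). \tag{3}$$

The next alternative is the device behind most case distinctions of Wang and Xing (2009).

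**Lemma 2** *For $i<j$, either $w(T_i\cup T_j)\le c_i$ or $w(P_i\cup P_j)\le c_j$.*

*Proof* The two weights add up to $w(O_i)+w(O_j)\le c_i+c_j$. □

### 3.1 The worst-case ratios for few knapsacks

**Theorem 1** *If $m\ge3$ and $\pi$ ends with $2,3,1$, then $\rho(\pi)\ge (m+1)/(2m)$.*

*Proof* Here $Y=\sum_{i\ge4}z_i$. We first show that
$$z^*\le 2z-z_1-z_3. \tag{4}$$
If $w(T_1\cup T_3)\le c_1$, then $p(T_1\cup T_3)\le z_1$. With (1) this gives $\sum_jp(T_j)\le z-z_3$, and (4) follows from (2).

Otherwise $w(P_1\cup P_3)\le c_3\le c_2$ by Lemma 2, so $p(P_1'\cup P_3')\le z_2$. For $j=2$ and for $j\ge4$, the set $O_j'$ is available to knapsack $j$, so $p(O_j')\le z_j$. Now (3) gives
$$z^*\le Y+(Y+z_2)+z_2+p(T_1)+p(T_3)\le 2Y+2z_2+z_1+z_3,$$
which is (4).

Next, (1) implies
$$\sum_jp(T_j)\le 2z_1+(m-2)\min\{z_1,z_3\}\le \frac{m+1}{2}z_1+\frac{m-1}{2}z_3 .$$
Together with (2), this yields
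$$2z^*\le 2z+(m-1)(z_1+z_3). \tag{5}$$
Adding $m-1$ times (4) to (5), we obtain $(m+1)z^*\le 2mz$. □

**Theorem 2** *We have $\rho_2^*=\rho_3^*=\rho(\beta_3)=2/3$. For $m\ge2$, even taking the best of all $m!$ orders on each instance does not guarantee more than $2/3$.*

*Proof* Theorem 1 gives $\rho(\beta_3)\ge2/3$. This also covers $m=2$, since we may add a third knapsack that holds no item. The upper bound comes from the following instance. In all our instances, $\epsilon>0$ is sufficiently small.

**Instance 1** Let $c_1=5$, $c_2=3$ and $c_i=1/2$ for $i\ge3$. The items are listed in Table 2.

**Table 2** Items of Instance 1

| Item $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $w_j$ | $1$ | $3$ | $4$ |
| $p_j$ | $1+2\epsilon$ | $1+\epsilon$ | $1$ |

If knapsack 2 precedes knapsack 1, they receive item 1 and item 2 respectively. Otherwise knapsack 1 receives items 1 and 2, and knapsack 2 stays empty. So $z=2+3\epsilon$ in every order. Placing items 1 and 3 in knapsack 1 and item 2 in knapsack 2 gives $z^*=3+3\epsilon$. Let $\epsilon\to0$. □

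**Theorem 3** *The worst-case ratio of the order $\beta_4=(4,2,3,1)$ is $9/14$.*

*Proof* For $m=4$, inequalities (4) and (5) read
$$z^*\le z_1+2z_2+z_3+2z_4, \tag{6}$$
$$2z^*\le 5z_1+2z_2+5z_3+2z_4. \tag{7}$$

Suppose first that $w(T_i\cup T_j)\le c_i$ for some $i<j$. If $(i,j)=(3,4)$, this union has profit at most $z_3$, and $T_1,T_2$ have profit at most $z_1$ each. For any other pair, the union has profit at most $z_1$, and one of the two other sets is $T_3$ or $T_4$. Either way, $\sum_hp(T_h)\le2z_1+z_3$. Then (2) gives $z^*\le2z_1+z_2+2z_3+z_4$, and adding (6) gives $2z^*\le3z$.

By Lemma 2, we may therefore assume that
$$w(P_i\cup P_j)\le c_j\quad\text{for all } i<j. \tag{8}$$
Every item is available to knapsack 4, and $\sum_hp(T_h)\le2z_1+2z_3$ by (1). For $i=2,3$ put $Q_i=O_i\cap S_4$, so that $O_i'=O_i\setminus Q_i$.

*Case 1: $w(P_4)\le\max\{w(Q_2),w(Q_3)\}$.* Put $q=p(P_4)$. By (8), $p(P_i)\le z_4-q$ for $i=1,2,3$. Hence
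$$z^*\le 2z_1+2z_3+3z_4-2q. \tag{9}$$
For $(i,j)=(2,3)$ and $(i,j)=(3,2)$, inequality (3) can be written as
$$z^*\le z_4+p(P_1'\cup P_j')+p(O_i'\cup P_4')+p(T_1)+p(T_j)+p(T_4).$$
Here $p(P_1'\cup P_j')\le z_2$ by (8), and $p(O_i'\cup P_4')\le z_2+q$. For at least one choice of $i$ we have $w(P_4)\le w(Q_i)$. For this choice $w(O_i'\cup P_4')\le c_i\le c_2$, so the term $q$ can be dropped. Adding the two inequalities and using (1), we get
$$2z^*\le 3z_1+4z_2+3z_3+2z_4+q. \tag{10}$$
The sum of (6), twice (9) and three times (10) is $9z^*\le14z-q$.

*Case 2: $w(P_4)>\max\{w(Q_2),w(Q_3)\}$.* Put $\lambda=p(Q_2\cup Q_3)$. By (8), each of $P_1\cup P_4$, $P_2\cup Q_3$ and $P_3\cup Q_2$ fits into knapsack 4. Hence $\sum_hp(P_h)+\lambda\le3z_4$, and
$$z^*\le 2z_1+2z_3+3z_4-\lambda. \tag{11}$$
We also have
$$\begin{aligned}z^*&=\lambda+p(O_2')+p(O_3')+p(P_1\cup P_4)+p(T_1)+p(T_4)\\&\le z_1+2z_2+z_3+z_4+\lambda,\end{aligned} \tag{12}$$
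and, by (3) and (8),
$$\begin{aligned}z^*&\le z_4+p(O_2')+p(O_3')+p(P_1'\cup P_4')+p(T_1)+p(T_4)\\&\le z_1+3z_2+z_3+z_4.\end{aligned} \tag{13}$$
Adding three times each of (11)–(13) to (7) gives $11z^*\le17z$, and $11/17>9/14$.

Thus $z\ge\frac9{14}z^*$ in all cases. It remains to show that the constant cannot be raised.

**Instance 2** Let $(c_1,c_2,c_3,c_4)=(43,42,42,22)$. The items are listed in Table 3.

**Table 3** Items of Instance 2

| Item $j$ | 1, 2 | 3, 4, 5 | 6 | 7, 8, 9, 10 |
|---|---|---|---|---|
| $w_j$ | $8$ | $12$ | $21$ | $22$ |
| $p_j$ | $1+2\epsilon$ | $1+\epsilon$ | $2+\epsilon$ | $2$ |

Knapsack 4 holds at most two of items 1–5, or one of items 6–10 alone, so it receives items 1 and 2. Knapsack 2 then holds items 3–5, or one of items 6–10 with at most one of items 3–5, so it receives items 3–5. Knapsack 3 receives item 6, and knapsack 1 receives one of items 7–10. Thus $z=9+8\epsilon$.

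The sets $\{6,7\}$, $\{1,3,8\}$, $\{2,4,9\}$ and $\{10\}$ fit into knapsacks 1, 2, 3 and 4 respectively. Hence $z^*\ge14+7\epsilon$, and we let $\epsilon\to0$. □

### 3.2 Upper bounds for all fixed orders

In the next family of instances, certain knapsacks lose room for one item once a prescribed number of items has been packed.

**Instance 3** Choose integers $0\le u\le k$ and $l\ge0$ with $1\le k+l\le m$. Assign the numbers $1,\dots,u+l$ bijectively as *deadlines* $d_i$ to the knapsacks $1,\dots,u$ and $k+1,\dots,k+l$, so that $d_i$ decreases with $i$ within each of these two ranges. There are $k+u+l$ items, with
$$w_j=1-4^{-j},\qquad p_j=1+\epsilon/j .$$
The capacities are given in Table 4. They are nonincreasing in $i$.

**Table 4** Knapsacks of Instance 3

| Knapsack $i$ | $c_i$ | Number of items received when $N$ items are already packed |
|---|---|---|
| $i\le u$ | $2-4^{-d_i}$ | 2 if $N<d_i$, otherwise 1 |
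| $u<i\le k$ | $1$ | 1 |
| $k<i\le k+l$ | $1-4^{-d_i}$ | 1 if $N<d_i$, otherwise 0 |
| $i>k+l$ | $1/2$ | 0 |

All items can be packed. Give item $d_i$ to each knapsack $i$ that has a deadline, and add one of the other $k$ items to each of the knapsacks $1,\dots,k$.

We verify the last column of Table 4. Lighter items are more profitable, so the algorithm packs items in the order of their indices, and each knapsack takes as many as fit. All weights lie in $[3/4,1)$, so knapsacks of the four kinds hold at most $2,1,1,0$ items. These maxima add up to the number of items, so the items never run short. Item $N+1$ fits into capacity $1-4^{-d}$ exactly when $N<d$. Finally,
$$2-2\cdot4^{-(N+1)}<w_{N+1}+w_{N+2}<2-4^{-(N+1)},$$
so items $N+1$ and $N+2$ fit together into capacity $2-4^{-d}$ exactly when $N<d$.

Given $\pi$ and $1\le k\le m$, let $b_k(i)$ be the number of knapsacks among $1,\dots,k$ that precede $i$. Put
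$$D_k(i)=i-1+b_k(i),\qquad \mu_k=\min_{i\le k}D_k(i).$$
Call $i\le k$ *$k$-critical* if $D_k(i)=\mu_k$. Considering the earliest of the knapsacks $1,\dots,k$ shows that $\mu_k\le k-1$.

**Lemma 3** *For every order $\pi$ and $1\le k\le m$, we have $\rho(\pi)\le k/(k+\mu_k)$. If $k<m$ and knapsack $k+1$ follows all $k$-critical knapsacks, then $\rho(\pi)\le k/(k+\mu_k+1)$.*

*Proof* We use Instance 3 with $u=\mu_k$, choosing the deadlines so that
$$d_i\le b_k(i)\quad\text{for every knapsack } i \text{ with a deadline}. \tag{14}$$
By (14), Table 4 and induction along $\pi$, each of the knapsacks $1,\dots,k$ receives one item and the others receive none. Letting $\epsilon\to0$ then gives $\rho(\pi)\le k/(k+u+l)$.

For the first claim, take $l=0$ and $d_i=u+1-i$. Then (14) says that $D_k(i)\ge u$, which is true.

For the second claim, take $l=1$ and let $t=1+\max\{b_k(i): i\text{ is }k\text{-critical}\}$. A $k$-critical knapsack has $b_k(i)=u+1-i$, so $1\le t\le u+1$. Put $d_{k+1}=t$. For $i\le u$, put $d_i=u+1-i$ if this number is less than $t$, and $d_i=u+2-i$ otherwise. These deadlines are admissible.

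If $i\le u$ is $k$-critical, then $d_i=b_k(i)$. If it is not, then $b_k(i)\ge u+2-i\ge d_i$. Also $b_k(k+1)\ge t$, because $k+1$ follows all $k$-critical knapsacks. So (14) holds. □

The nondecreasing order has $D_m(i)=m-1$ for all $i$, which gives the bound $m/(2m-1)$ in Table 1. We now apply Lemma 3 to an arbitrary order.

**Theorem 4** *We have $\rho_4^*=9/14$, $\rho_m^*\le5/8$ for $m\ge5$, and $\rho_m^*\le3/5$ for $m\ge9$.*

*Proof* Let $\rho(\pi)>3/5$. Lemma 3 has two consequences.

1. For every $k\le m$, we have $\mu_k<2k/3$.
2. If $k<m$ and $\mu_k+1\ge2k/3$, then $k+1$ precedes some $k$-critical knapsack.

For $i\le k$, the value $D_{k+1}(i)$ is $D_k(i)+1$ if $k+1$ precedes $i$, and $D_k(i)$ otherwise. Moreover, $D_{k+1}(k+1)\ge k\ge\mu_k+1$. Hence $\mu_{k+1}=\mu_k+1$ whenever $k+1$ precedes all $k$-critical knapsacks.

We claim that, for $k\le\min\{m,8\}$, the restriction of $\pi$ to $1,\dots,k$ appears in Table 5. Braces enclose two knapsacks that may come in either order.

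**Table 5** Possible restrictions of an order with ratio above $3/5$

| $k$ | Restriction of $\pi$ | Values of $D_k$ in this order | $\mu_k$ | $k$-critical |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 1 |
| 2 | 2, 1 | 1, 1 | 1 | 2, 1 |
| 3 | 2, 3, 1 | 1, 3, 2 | 1 | 2 |
| 4 | 4, 2, 3, 1 | 3, 2, 4, 3 | 2 | 2 |
| 5 | 5, 4, 2, 3, 1 | 4, 4, 3, 5, 4 | 3 | 2 |
| 5 | 4, 5, 2, 3, 1 | 3, 5, 3, 5, 4 | 3 | 4, 2 |
| 6 | 4, {5, 6}, 2, 3, 1 | 3, ≥5, ≥5, 4, 6, 5 | 3 | 4 |
| 7 | 7, 4, {5, 6}, 2, 3, 1 | 6, 4, ≥6, ≥6, 5, 7, 6 | 4 | 4 |
| 8 | {7, 8}, 4, {5, 6}, 2, 3, 1 | ≥6, ≥6, 5, ≥7, ≥7, 6, 8, 7 | 5 | 4 |

Every row has $\mu_k+1\ge2k/3$. So, if $k<m$, knapsack $k+1$ precedes some $k$-critical knapsack. This gives the step from $k$ to $k+1$ for $k=1,3,4,6,7$.

For $k=2,5,8$ we have $\mu_k+1=2(k+1)/3$. By consequence 1, knapsack $k+1$ cannot then precede all $k$-critical knapsacks, so it lies between two of them. This gives the steps for $k=2$ and $k=5$, and proves the claim. For $k=8$ there is only one critical knapsack, so knapsack 9 has no possible position. Hence $m\le8$, which proves the bound $3/5$.

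If $m\ge5$, then $\mu_5=3$, and Lemma 3 gives $\rho(\pi)\le5/8$. If $m=4$, then $\pi=\beta_4$, and Theorem 3 applies. □

### 3.3 The error bounds of the bit-reversal order

The first $r$ binary digits of $\varphi(i-1)$ determine, and are determined by, the residue of $i$ modulo $2^r$. Also $\varphi(0)=0$ and $\varphi(1)=1/2$. Thus $\beta_m$ has the following properties.

- **(B1)** If $s$ is a power of two, the knapsacks in each residue class modulo $s$ are visited consecutively.
- **(B2)** The even knapsacks come first and end with knapsack 2. The odd knapsacks follow and end with knapsack 1.

The bound $5/9$ uses only (B2). Let $m\ge2$, and let $J$ be the set of odd indices $j$ with $3\le j\le m$. For $j\in J$, let $M_j$ be the more profitable of $T_j$ and $T_{j+1}$. The sets $M_j$ are pairwise disjoint and disjoint from $T_1$. They satisfy $w(M_j)\le c_j$ and $p(M_j)\le z_j$. Put
$$\Delta=\sum_{j\in J}\bigl(z_j-p(M_j)\bigr)\ge0 .$$

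The difficulty is that many smaller knapsacks may remove items from $O_1$ before knapsack 1 is filled. The next lemma shows that knapsack 1 can recover part of this loss by using the freed capacity for the sets $M_j$.

**Lemma 4** *If $m\ge2$ and the order satisfies (B2), then*
$$p(P_1')-z_2\le 2\bigl(z_1-p(T_1)\bigr)+\Delta .$$

*Proof* By (B2), $P_1'$ is the disjoint union of $K=O_1\cap S_2$ and the pieces $O_1\cap S_j$ for $j\in J$. If $J=\emptyset$, the left side is at most 0 and we are done.

Otherwise, list $J$ in the order of visiting and cut the list into consecutive groups as follows. A group begins with the first knapsack $j$ not yet used, called its *leader*. It extends as far as possible subject to its pieces having total weight at most $c_j$. The leader's own piece always satisfies this bound.

Let $j_1,\dots,j_q$ be the leaders, and let $X_h$ be the union of the pieces in group $h$. The set $X_h$ is available to its leader and fits into it, so $p(X_h)\le z_{j_h}$. By maximality of the groups,
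$$w(X_h)+w(X_{h+1})>c_{j_h} \tag{15}$$
for $h<q$. Put $X_{q+1}=K$, and define $r$ as follows.

- If $w(X_q\cup K)\le c_2$, put $r=q-1$. In this case $p(X_q\cup K)\le z_2$, since $X_q\cup K$ is available to knapsack 2.
- Otherwise put $r=q$. In this case (15) also holds for $h=q$, since $c_2\ge c_{j_q}$, and we have $p(K)\le z_2$.

In both cases (15) holds for all $h\le r$, and
$$p(P_1')-z_2\le\sum_{h\le r}z_{j_h}\le\sum_{h\le r}p(M_{j_h})+\Delta. \tag{16}$$

For odd $h\le r$, the sets $X_h\cup X_{h+1}$ are disjoint subsets of $O_1\setminus T_1$. By (15), the corresponding sets $M_{j_h}$ have total weight at most $c_1-w(T_1)$. Knapsack 1 could take all of them together with $T_1$, so their total profit is at most $z_1-p(T_1)$. The same argument applies to the even $h\le r$. Substituting both bounds in (16) proves the lemma. □

**Theorem 5** *For every $m$, we have $\rho(\beta_m)\ge5/9$. For $m\ge5$, we have $\rho(\beta_m)\le4/7$.*

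*Proof* We may assume $m\ge2$. Let $F=\sum_{i\text{ even}}z_i$ and $G=\sum_{j\in J}z_j$, so that $z=F+G+z_1$.

For even $i$, each of $O_i'$ and $O_{i+1}'$ is available to knapsack $i$ and fits into it. Hence $\sum_{j\ge2}p(O_j')\le2F$. Using (3) with $Y=F-z_2$, and then Lemma 4, we get
$$z^*\le 3F-z_2+p(P_1')+p(T_1)\le 3F+2z_1-p(T_1)+\Delta. \tag{17}$$
We also have $p(T_2)\le z_1$ and $\sum_{j\ge3}p(T_j)\le2\sum_{j\in J}p(M_j)=2(G-\Delta)$. So (2) gives
$$z^*\le F+3G+z_1+p(T_1)-2\Delta. \tag{18}$$
Twice (17) plus three times (18) is
$$5z^*\le 9F+9G+7z_1+p(T_1)-4\Delta\le 9z .$$

For $m\ge5$, the restriction of $\beta_m$ to $1,\dots,5$ is $(4,2,3,5,1)$. Here $\mu_4=2$, and knapsack 5 follows the only 4-critical knapsack, namely 2. Lemma 3 gives $\rho(\beta_m)\le4/7$. □

The instances behind Theorem 4 concentrate the profit in a few knapsacks. When this is excluded, the bit-reversal order approaches the bound $1-1/e$ known for identical capacities. The proof combines the usual greedy recurrence with a comparison of neighboring ranks, in the spirit of the linear grouping of Fernandez de la Vega and Lueker (1981). The tight example is the triangular instance of Karp et al. (1990), realized by weights.

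**Theorem 6** *Let $0<\delta\le1$, and suppose that every set of weight at most $c_1$ has profit at most $\delta z^*$. Then the order $\beta_m$ gives*
$$z\ge\bigl(1-1/e-\sqrt\delta\bigr)z^* .$$
*For the bit-reversal orders, the constant $1-1/e$ is best possible as $\delta\to0$.*

*Proof* Let $s$ be the largest power of two not exceeding $1/\sqrt\delta$. By (B1), the run splits into $s$ passes, one for each residue class modulo $s$. Some passes may be empty. Let $Z_t$ be the sum of $z_i$ over the first $t$ passes, and put
$$A=\sum_{j\ge s}p(O_j)\ge\bigl(1-(s-1)\delta\bigr)z^* .$$

Fix $t$, and let $R_j$ be the part of $O_j$ that is unpacked after pass $t$. For $s\le j\le m$, exactly one knapsack $i$ of this pass satisfies $j-s<i\le j$, and $p(R_j)\le z_i$ by Lemma 1. Each $i$ occurs for at most $s$ values of $j$. Therefore
$$s(Z_t-Z_{t-1})\ge\sum_{j\ge s}p(R_j)\ge A-Z_t ,$$
that is, $A-Z_t\le\frac{s}{s+1}(A-Z_{t-1})$. After $s$ passes we have
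$$z\ge\bigl(1-(1+1/s)^{-s}\bigr)A. \tag{19}$$
The standard inequalities $(1+1/s)^s\le e\le(1+1/s)^{s+1/2}$ imply $1/e\le(1+1/s)^{-s}\le1/e+1/(2es)$. Since $1/(2\sqrt\delta)<s\le1/\sqrt\delta$, inequality (19) gives
$$\frac z{z^*}\ge1-\frac1e-\frac1{2es}-\Bigl(1-\frac1e\Bigr)s\delta\ge1-\frac1e-\sqrt\delta .$$

For tightness, take Instance 3 with $k=u=0$, $l=m$ and $d_i=m+1-i$. Then $z^*\ge m$, and one knapsack holds profit at most $1+\epsilon$. Knapsack $i$ receives an item exactly when at least $i$ items are unpacked at its turn.

Now let $s$ be the largest power of two not exceeding $\sqrt m$, and let $y_t$ be the number of unpacked items after pass $t$. At most $y_{t-1}/s+1$ knapsacks of pass $t$ have index at most $y_{t-1}$. Hence $y_t\ge(1-1/s)y_{t-1}-1$, and so $y_s\ge(1-1/s)^sm-s$. It follows that
$$\frac z{z^*}\le(1+\epsilon)\Bigl(1-(1-1/s)^s+\frac sm\Bigr).$$
This tends to $1-1/e$ as $m\to\infty$ and $\epsilon\to0$, while $\delta=(1+\epsilon)/m$ tends to 0. □

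The hypothesis of Theorem 6 does not help the nondecreasing order. In the instances that Lemma 3 gives for that order, $z^*\ge2m-1$ and one knapsack holds profit at most $2+2\epsilon$, yet the ratio tends to $1/2$.

## 4 Conclusion and extension

Changing the order raises the general error bound of the successive algorithm from $1/2$ to $5/9$, with the same $m$ calls to a KP algorithm. No fixed order raises it beyond $3/5$. The error bounds also carry over to approximate KP algorithms.

**Theorem 7** *If Step 2 uses a KP algorithm with error bound $\alpha\in(0,1]$, then the lower bounds on $z/z^*$ in Theorems 1, 2, 3, 5 and 6 hold after multiplication by $\alpha$.*

*Proof* Redefine $z_i$ as $p(S_i)/\alpha$. Lemma 1 still holds, and $p(S_i)\le z_i$. The proofs of the lower bounds use only these two facts about the numbers $z_i$. The algorithm obtains profit $\alpha\sum_iz_i$. □

With an FPTAS for KP, the bit-reversal order therefore has error bound $\frac59(1-\epsilon)$ and runs in time polynomial in the input size and $1/\epsilon$.

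The lower bound in Theorem 6 needs only that every subset of a set feasible for knapsack $j$ is feasible for all knapsacks $i\le j$. Lemma 4 also exchanges items by weight, and some such additional property is necessary for Theorem 5.

**Theorem 8** *Suppose that knapsack $i$ may also hold at most $\kappa_i$ items, where $\kappa_1\ge\cdots\ge\kappa_m$ are part of the instance, and that Step 2 optimizes under both constraints. Then every fixed order has worst-case ratio at most $m/(2m-1)$.*

*Proof* Let $k\ge1$ be the largest index such that knapsacks $2,\dots,k$ all precede knapsack 1.

**Instance 4** Let $\kappa_1=k$ and $\kappa_i=1$ for $i>1$. Let $c_1=4$ and $c_2=\cdots=c_k=3$. If $k<m$, let $c_{k+1}=2$ and give any further knapsack capacity $1/(2m)$. The items are listed in Table 6.

**Table 6** Items of Instance 4

| Kind | Light | Medium | Heavy |
|---|---|---|---|
| Number | $k-1$ | 1 if $k<m$, otherwise 0 | $k$ |
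| $w_j$ | $1/m$ | $2$ | $3$ |
| $p_j$ | $1+2\epsilon$ | $1+\epsilon$ | $1$ |

All items can be packed. Put one heavy item in each of knapsacks $1,\dots,k$, add the light items to knapsack 1, and put the medium item, if present, in knapsack $k+1$.

The algorithm gives the light items to knapsacks $2,\dots,k$. Knapsack 1 then receives a single item, which is the medium one if $k<m$. In that case knapsack $k+1$ comes later and stays empty. As $\epsilon\to0$, the ratio tends to $k/(2k)$ if $k<m$, and to $m/(2m-1)$ if $k=m$. □

Several questions remain open. The limit of $\rho_m^*$ lies in $[5/9,3/5]$, and $\rho(\beta_m)$ lies in $[5/9,4/7]$ for $m\ge5$. We have not determined either value. We also do not know whether every instance with four or more knapsacks has some order that attains $2/3$.
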